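\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}

\newcommand{\calH}{\mathcal{H}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\defeq}{\vcentcolon=}
\newcommand{\hn}{\mathsf{n}}
\newcommand{\hs}{\mathsf{s}}
\newcommand{\hg}{\mathsf{g}}
\newcommand{\hp}{\mathsf{t}}
\newcommand{\stmt}[2]{\par\medskip\noindent\emph{\textbf{#1:} #2}\par\medskip}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Distributed $M$-ary Hypothesis Testing under General Error-Exponent Criteria Can Require Exponentially Many Distinct Sensor Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Testing of $M$ simple hypotheses by a large parallel network is considered, in which the sensors have conditionally i.i.d.\ observations and send $D$-valued messages. For the Bayesian criterion, Tsitsiklis showed that $M(M-1)/2$ distinct sensor rules attain the optimal error exponent. We study the same question for an arbitrary criterion on the $M(M-1)$ pairwise error exponents. The worst-case number of distinct rules needed for exact optimality is shown to be $2^{\Theta(M)}$ for every $D\ge2$, including one-bit sensors. For $D$ sufficiently large in terms of $M$, it is determined exactly: it equals the largest number of ``corners'' that a matrix of exponents can have, which is $1$, $4$ and $15$ for $M=2,3,4$. That many deterministic likelihood ratio quantizers always suffice, with no regularity condition on the densities. If only a fixed fraction of every exponent has to be retained and $2\le D\le M/2$, the worst-case number is $(M/D)^{\Theta(D)}$, up to factors that depend on the fraction. All lower bounds hold for finite models with positive probabilities, and against randomized sensor rules.
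\end{abstract}

\section{Problem Statement}

Suppose that $n$ sensors observe $Y_1,\ldots,Y_n\in\Gamma$, and that one of $M\ge2$ simple hypotheses holds:
\begin{equation}
\calH_j:\ Y_1,\ldots,Y_n\ \text{are i.i.d.\ with density } f_j,\qquad j=0,\ldots,M-1.
\end{equation}
The densities are taken with respect to a $\sigma$-finite measure $\mu$ and are otherwise arbitrary. Each sensor sends one of $D\ge2$ symbols to a fusion center. It does so with a \emph{local rule} $\delta=(\delta_0,\ldots,\delta_{D-1})$, where $\delta_u(y)$ is the probability of sending $u$ upon observing $y$. The fusion center maps the $n$ symbols, possibly at random, to a decision. A \emph{configuration} consists of the $n$ local rules and the fusion rule. A \emph{system} may draw its configuration at random, independently of the hypothesis and the observations. Let $p_{ij}^{(n)}$ be the probability that it decides $\calH_i$ when $\calH_j$ holds.

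A \emph{target} is an $M\times M$ matrix $E$ with finite nonnegative entries, zero diagonal and no zero row. (If row $i$ were zero, one could always decide $\calH_i$.) The target is \emph{achievable} if some sequence of systems satisfies
\begin{equation}\label{eq:ach}
\liminf_{n\to\infty}\ -\frac1n\log p_{ij}^{(n)}\ \ge\ E_{ij}\qquad\text{for all } i\ne j,
\end{equation}
where logarithms are natural. It is \emph{achievable with $\kappa$ groups} if, in addition, every configuration used contains at most $\kappa$ distinct local rules. These rules may be randomized and may depend on $n$.

Dulek, Ozturk and Gezici \cite{DOG} studied a single decision maker whose objective and constraints are arbitrary functions of the $p_{ij}$. They showed that a mixture of at most $M(M-1)+1$ Bayes-like rules is optimal, and they pointed to distributed detection as a further use of their framework. For a large network, the corresponding problem is
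\begin{equation}\label{eq:opt}
\underset{E\ \text{achievable}}{\text{maximize}}\ \ g_0(E)\qquad\text{subject to}\quad g_k(E)\le0,\quad k=1,\ldots,k_0,
\end{equation}
with arbitrary functions $g_k$. The Bayesian and minimax criteria correspond to $g_0(E)=\min_{i\ne j}E_{ij}$. Weighted minima describe unequal protection against different errors, and lower bounds on selected entries give criteria of Neyman--Pearson type.

Every achievable target is the unique solution of some problem \eqref{eq:opt}. We therefore define, for $0<\theta\le1$,
\begin{equation}
\kappa_\theta(M,D)\defeq\min\left\{\kappa:\ \begin{array}{l}\text{for all } f_0,\ldots,f_{M-1}\text{ and all achievable }E,\\ \theta E\text{ is achievable with }\kappa\text{ groups}\end{array}\right\}.
\end{equation}
Thus $\kappa_1(M,D)$ is the number of distinct local rules that a designer must allow in order to be optimal under every criterion.

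For the Bayesian criterion, Tsitsiklis \cite{Tsi88} proved under a moment condition that $M(M-1)/2$ groups suffice. Later structural results treat sequential multihypothesis tests \cite{WM} and the optimality of identical policies for two hypotheses \cite{SSGY}. For a centralized observer, Tuncel \cite{Tun} characterized the full region of $M(M-1)$ exponents. To our knowledge, the number of local rules needed to attain the full region in a network has not been determined. Both \cite{DOG} and \cite{Tsi88} suggest an answer of order $M^2$, the dimension of the region.

In this paper we show that the answer is exponential in $M$ for every $D$. We identify the combinatorial quantity that governs it, prove that this quantity is the exact answer for large $D$, and determine how the answer changes when a fixed fraction of the exponents may be given up.

\section{Preliminaries}

Inequalities between vectors or matrices are entrywise, and $y\wedge y'$ is the entrywise minimum. The Kullback--Leibler divergence is written $\KL(\cdot\|\cdot)$, and $0\cdot\infty=0$.

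\subsection{The set of channels induced by local rules}

A local rule matters only through its \emph{channel} $W$, given by $W_j(u)=\int_\Gamma\delta_uf_j\,d\mu$. Let $\sfP_D$ be the set of all such channels. For $D=M$, it is the set of error probabilities studied in \cite{DOG}. A \emph{likelihood ratio quantizer} (LRQ) is a deterministic rule that sends a symbol $u$ minimizing $\sum_jv_{uj}f_j(y)$ for some real weights $v_{uj}$. Ties are broken by finitely many further comparisons of the same form, and finally by the smallest index. The following facts are classical \cite{DWW,Tsi93}.

\stmt{Property 1}{$\sfP_D$ is convex and compact, and each of its extreme points is the channel of an LRQ.}

\pf The local rules form a convex, weak-$*$ compact set, and $\delta\mapsto W$ is linear and weak-$*$ continuous. An extreme point of a compact convex set in finite dimensions is the unique lexicographic minimizer of a finite list of linear functionals $W\mapsto\sum_{u,j}v^k_{uj}W_j(u)$. The rule that, for each $y$, minimizes $(\sum_jv^k_{uj}f_j(y))_k$ lexicographically over $u$ attains this minimum.\done

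\subsection{The corners of a target}

A vector $r\in(0,\infty]^M$ is a \emph{cover} of $E$ if for every row $i$ there is a column $j$ with $E_{ij}\ge r_j$. We then say that column $j$ covers row $i$. The \emph{support} of $r$ is $S(r)=\{j:r_j<\infty\}$. It has at least two elements, because the diagonal of $E$ is zero. A \emph{corner} is a cover that is maximal in the entrywise order.

Each entry of a cover can be rounded up to an entry of the same column of $E$, or to $\infty$. Hence there are finitely many corners, and every cover lies below one. Let
\begin{equation}
\nu(E)\defeq\text{the number of corners of }E,\qquad N(M)\defeq\max_E\nu(E).
\end{equation}
The number $\nu(E)$ depends only on the \emph{order pattern} of $E$, that is, on how the entries compare within each column. For $z\in[0,\infty]^M$, put
\begin{equation}\label{eq:psi}
\psi_E(z)\defeq\max_i\ \min_{j:E_{ij}>0}\ z_j/E_{ij}.
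\end{equation}
Thus $\psi_E(z)\ge1$ exactly when $z$ dominates some row of $E$.

\stmt{Property 2}{Every cover $r$ satisfies $\psi_E(z)\le\max_{j\in S(r)}z_j/r_j$. For each $z$, equality holds for some corner.}

\pf If column $j$ covers row $i$, the inner minimum in \eqref{eq:psi} is at most $z_j/r_j$. Conversely, let column $\sigma(i)$ attain the inner minimum for row $i$, and put $r_j=\min\{E_{ij}:\sigma(i)=j\}$, with $\min\emptyset=\infty$. This cover gives equality, and so does any corner above it.\done

\stmt{Property 3}{If $r$ is a corner and $j\in S(r)$, some row $i_j$ is covered only by column $j$ and has $E_{i_jj}=r_j$. The corners of $E$ have in total at most $\binom Mk^2$ distinct restrictions to $k$-element subsets of their supports. In particular, $\nu(E)<4^M$.}

\pf Without such a row, $r_j$ could be increased. The rows $i_j$ are distinct. If $T\subseteq S(r)$ and $I=\{i_j:j\in T\}$, then $r_j=\max_{i\in I}E_{ij}$ for all $j\in T$. So the pair $(I,T)$ determines the restriction.\done

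\stmt{Property 4}{$N(M)$ is attained by a target with positive off-diagonal entries, and
\begin{equation}\label{eq:N}
2^M-M-1\ \le\ N(M)\ \le\ \binom{\lfloor3M/2\rfloor}{M}+\binom{\lceil3M/2\rceil-1}{M}-M-1\ =\ O(2.6^M).
\end{equation}}

\pf See Appendix~\ref{app:count}. The corners correspond to the irreducible components of a monomial ideal, and the upper bound follows from a theorem of Bayer, Peeva and Sturmfels \cite{BPS}.\done

\subsection{The set of achievable targets}

An \emph{allocation} $x$ is a probability distribution on $\sfP_D$ with finite support. Its \emph{size} is the number of channels in that support, and $x_W$ is the fraction of sensors that use $W$. Let $Q=(Q_W)$ assign a distribution on the $D$ symbols to each channel in the support. Define
\begin{equation}
d_j(Q)\defeq\sum_Wx_W\KL(Q_W\|W_j),\qquad V_E(x)\defeq\min_Q\psi_E\big(d_0(Q),\ldots,d_{M-1}(Q)\big).
\end{equation}
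Minima over $Q$ are attained, by lower semicontinuity. The next lemma extends Tuncel's characterization \cite{Tun} to sensors with arbitrary, non-identical rules.

\stmt{Lemma 1}{A target $E$ is achievable if and only if $\sup_xV_E(x)\ge1$. It is achievable with $\kappa$ groups if and only if the supremum over allocations of size at most $\kappa$ is at least $1$. The achieving systems need only the channels of allocations that approach the supremum, a deterministic fusion rule, and no random choice of configuration.}

\pf See Appendix~\ref{app:region}.\done

\section{Characterization of the Number of Groups}

For a vector $r\in(0,\infty]^M$ with nonempty support $S$, let $H_r(x)\defeq\min_Q\max_{j\in S}d_j(Q)/r_j$. We write $H_r(W)$ when $x$ is concentrated on $W$. By Property~2,
\begin{equation}\label{eq:VH}
V_E(x)=\min_{r\text{ corner of }E}H_r(x).
\end{equation}
Call $\lambda\in(0,\infty)^S$ a \emph{multiplier} for $r$ if $\sum_{j\in S}\lambda_jr_j=1$, and put
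\begin{equation}
C_\lambda(W)\defeq\min_q\sum_{j\in S}\lambda_j\KL(q\|W_j)\in[0,\infty].
\end{equation}
This is a multivariate Chernoff function. Such functions also govern regret exponents in centralized Bayesian problems \cite{PL}. It is convex in $W$, since $\KL$ is jointly convex.

\stmt{Lemma 2}{(a) Every multiplier $\lambda$ for $r$ satisfies $H_r(x)\ge\sum_Wx_WC_\lambda(W)$. (b) If $H_r(x)>\theta>0$, some multiplier satisfies $\sum_Wx_WC_\lambda(W)>\theta$.}

\pf The sum equals $\min_Q\sum_j\lambda_jd_j(Q)$, which gives (a).

For (b), take $\theta<\theta'<H_r(x)$. Let $U$ be the set of $z\in\bbR^S$ that dominate $(d_j(Q))_{j\in S}$ for some $Q$. If $U$ is empty, the sum is infinite for every multiplier. Otherwise, $U$ is convex and upward closed, and it does not contain the restriction of $\theta'r$ to $S$. Separation gives a nonzero $\lambda\ge0$ with $\ip\lambda z\ge\theta'\sum_{j\in S}\lambda_jr_j$ on $U$. Since $U$ lies in the nonnegative orthant, we may increase all entries of $\lambda$ slightly and normalize.\done

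\stmt{Theorem 1}{Every achievable target $E$ is achievable with $\nu(E)$ groups, using LRQs, a deterministic fusion rule and no randomization. Hence $\kappa_1(M,D)\le N(M)$ for all $D$.}

\pf Fix $0<\theta<1$. Lemma~1 gives an allocation $x$ with $V_E(x)>\theta$. By \eqref{eq:VH} and Lemma~2(b), each corner $r$ has a multiplier $\lambda^r$ with
\begin{equation}\label{eq:cert}
\sum_Wx_WC_{\lambda^r}(W)>\theta.
\end{equation}
Write each $W$ as a finite convex combination of extreme points of $\sfP_D$, and split its weight accordingly. By convexity, \eqref{eq:cert} still holds, and by Property~1 only LRQs now occur. Replace any infinite coefficient by a finite one that is large enough to preserve \eqref{eq:cert}.

Now minimize $\sum_Wx'_W$ over $x'\ge0$ supported on these channels, subject to the $\nu(E)$ inequalities \eqref{eq:cert} in their weak form. A basic optimal solution has at most $\nu(E)$ nonzero entries and total weight in $(0,1]$. After normalization, it is an allocation with $V_E\ge\theta$, by Lemma~2(a). Let $\theta\to1$ and apply Lemma~1.\done

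The linear programming step is the one used in \cite{Tsi88}. If all off-diagonal entries of $E$ are equal, there is exactly one corner for each pair of hypotheses, and Theorem~1 returns the bound $M(M-1)/2$. For other targets, a corner can involve many hypotheses at once. Our main results show that the additional corners really do call for additional rules.

A \emph{regular instance} consists of a finite set $\Gamma$, strictly positive probability mass functions (pmfs) $f_j$, and an achievable target whose off-diagonal entries are all positive.

\stmt{Theorem 2}{Let $E$ be a target with positive off-diagonal entries, and let $\epsilon>0$. For every sufficiently large $D$, there is a regular instance whose target has the order pattern of $E$, has all off-diagonal entries within a factor $1+\epsilon$ of each other, and is not achievable with fewer than $\nu(E)$ groups. In particular, there is a $D_0(M)$ such that
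\[
\kappa_1(M,D)=N(M)\qquad\text{for all } D\ge D_0(M).
\]}

\pf See Appendix~\ref{app:exact}.\done

Thus an arbitrarily small departure from equal exponents raises the worst-case number of groups from $M(M-1)/2$ to at least $2^M-M-1$. In the proof, the sensor has $D+1$ outcomes, so every quantizer must merge two of them. Each of the least harmful merges damages exactly one corner, and the damage has to be spread over all the corners. That construction needs a large message alphabet. A different one shows that exponential growth does not depend on this.

\stmt{Theorem 3}{For every $D\ge2$ and $M\ge10$, there is a regular instance whose target is not achievable with fewer than $2^{\lfloor(M-4)/3\rfloor}$ groups.}

\pf See Appendix~\ref{app:bit}.\done

Theorems 1 and 3 and Property~4 give the following.

\stmt{Corollary}{$\kappa_1(M,D)=2^{\Theta(M)}$ as $M\to\infty$, uniformly in $D\ge2$.}

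In Theorems 2 and 3, using too few groups causes a loss that is positive but may be small. The last theorem describes what happens when a fixed loss is tolerated. The number of groups is then polynomial in $M$ for fixed $D$. For $D=\lfloor M/2\rfloor$ it remains exponential in $M$, however large the tolerated loss is.

\stmt{Theorem 4}{For $2\le D\le M/2$ and $0<\theta<1$,
\begin{equation}\label{eq:approx}
\frac12\Big(\frac MD\Big)^{\lfloor D/2\rfloor}\ \le\ \kappa_\theta(M,D)\ \le\ \frac{162\,M}{(1-\theta)^3}\Big(\frac{eM}D\Big)^{2D}.
\end{equation}
The lower bound holds already for regular instances.}

\pf The lower bound is proved in Appendix~\ref{app:gap}. For the upper bound, let $E$ be achievable, and put
\[
\epsilon=\frac{1-\theta}3,\qquad R=\sum_{k=1}^D\binom Mk^2\le\Big(\frac{eM}D\Big)^{2D},\qquad B=\frac R\epsilon.
\]
As in the proof of Theorem~1, there are an allocation $x$ and multipliers $\lambda^r$ such that $\sum_Wx_WC_{\lambda^r}(W)>1-\epsilon$ for every corner $r$.

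A \emph{fragment} of a corner is obtained by keeping between $1$ and $D$ of its finite entries and replacing the others by $\infty$. By Property~3, there are at most $R$ fragments in total. For each fragment $\rho$ such that $H_\rho(W)>B$ for some $W\in\sfP_D$, reserve the weight $\epsilon/R$ for one such $W$. If a corner $r$ has such a fragment, then $H_r\ge B\epsilon/R=1$ for every allocation that contains the reserved weights.

Let $r$ be any other corner, and let $W\in\sfP_D$. The convex sets $\{q:\KL(q\|W_j)\le Br_j\}$, $j\in S(r)$, lie in a simplex of dimension $D-1$, and any $D$ or fewer of them intersect. By Helly's theorem, they all intersect. Hence
\[
0\le C_{\lambda^r}(W)\le H_r(W)\le B.
\]
Draw $s=\lceil5MR/\epsilon^3\rceil$ channels independently from $x$. The mean of $C_{\lambda^r}$ exceeds $1-\epsilon\ge2/3$. By the multiplicative Chernoff bound, its sample average falls below $(1-\epsilon)^2$ with probability at most $\exp(-s\epsilon^2/(3B))<4^{-M}$. Since $\nu(E)<4^M$, some sample works for all these corners at once.

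Spread the unreserved weight, which is at least $1-\epsilon$, uniformly over this sample. By Lemma~2(a) and \eqref{eq:VH}, the resulting allocation has $V_E\ge(1-\epsilon)^3\ge\theta$. Its size is at most $R+s\le6MR/\epsilon^3$. Lemma~1 completes the proof.\done

\section{Numerical Examples}\label{sec:ex}

Consider the targets
\[
E^{(3)}=\begin{bmatrix}0&1&2\\2&0&1\\1&2&0\end{bmatrix},\qquad
E^{(4)}=\begin{bmatrix}0&2&1&3\\1&0&3&2\\2&3&0&1\\3&1&2&0\end{bmatrix}.
\]
The corners of $E^{(3)}$ are $(2,1,\infty)$, $(\infty,2,1)$, $(1,\infty,2)$ and $(2,2,2)$. The last one involves all three hypotheses. By \eqref{eq:N}, $N(3)=4$. So the Bayesian count of three groups already fails for $M=3$.

The target $E^{(4)}$ has the following fifteen corners:
\[
\begin{array}{lllll}
(1,\infty,\infty,3)&(2,\infty,\infty,2)&(3,\infty,\infty,1)&(1,2,\infty,\infty)&(2,\infty,1,\infty)\\
(\infty,1,3,\infty)&(\infty,2,2,\infty)&(\infty,3,1,\infty)&(\infty,1,\infty,2)&(\infty,\infty,2,1)\\
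(3,2,3,\infty)&(3,3,\infty,2)&(2,\infty,3,3)&(\infty,3,2,3)&(3,3,3,3).
\end{array}
\]
The upper bound in \eqref{eq:N} is also $15$, so $N(4)=15$. This exceeds both $M(M-1)/2=6$ and $M(M-1)+1=13$.

For one-bit sensors and $M=46$, Theorem~3 gives an instance that needs $2^{14}=16384$ groups, whereas the Bayesian criterion never needs more than $1035$. For $M=40$ and $D=20$, the construction of Appendix~\ref{app:gap} with ten blocks of size four gives an instance that needs $3^{10}=59049$ groups to retain even one percent of each target exponent. The Bayesian count in that case is $780$.

\section{Concluding Remarks}

In a large parallel network with conditionally i.i.d.\ observations, deterministic likelihood ratio quantizers are optimal under every criterion on the error exponents. The worst-case number of distinct quantizers, however, is governed by the number of corners of the target, and it is exponential in $M$. The lower bounds do not rely on unusual objectives. Achievability of a target $E^\ast$ with positive off-diagonal entries is a statement about the monotone criterion $g_0(E)=\min_{i\ne j}E_{ij}/E^\ast_{ij}$.

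Three quantities are left undetermined: the base of the exponential growth of $N(M)$, which lies between $2$ and $2.6$; the exact value of $\kappa_1(M,D)$ for small $D$; and the constant multiplying $D$ in the exponent of \eqref{eq:approx}.

\appendices

\section{Proof of Property 4}\label{app:count}

\emph{Removing ties and zeros.} As in \cite[Sec.~5]{BPS}, we deform the matrix. Increase the off-diagonal entries of $E$ slightly, so that they become positive and distinct and all strict inequalities within columns are preserved. Call the result $E'$. A corner $r$ of $E$ is a cover of $E'$, so it lies below a corner $r'$ of $E'$. Replacing each finite entry of $r'$ by the entry of $E$ from which it came gives a cover of $E$ that is at least $r$, and hence equal to $r$. So $r\mapsto r'$ is injective, and $\nu(E')\ge\nu(E)$.

\emph{Upper bound.} Replace the entries in each column of $E'$ by their ranks $A_{ij}\in\{1,\ldots,M\}$, so that $A_{jj}=1$. The maximal covers of $A$ are those that correspond to the corners of $E'$, together with the $M$ vectors that have one entry equal to $1$ and all others infinite. Consider the monomial ideal
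\[
I=\Big\langle\ \prod\nolimits_jX_j^{A_{ij}}\ \ (0\le i<M),\qquad X_j^{M+1}\ \ (0\le j<M)\ \Big\rangle.
\]
Read $M+1$ as $\infty$. Then $r\in\{1,\ldots,M+1\}^M$ covers $A$ exactly when $\prod_jX_j^{r_j-1}\notin I$. So the maximal covers correspond to the maximal monomials outside $I$, which are its socle monomials.

An artinian ideal generated by $2M$ monomials in $M$ variables has at most $\Phi-1$ socle monomials, where $\Phi$ is the number of facets of the cyclic $M$-polytope with $2M$ vertices \cite[Thm.~6.3 and the remarks after it]{BPS}. Here $\Phi$ is the sum of the two binomial coefficients in \eqref{eq:N}, which is $O((27/4)^{M/2})$. Thus $\nu(E')+M\le\Phi-1$.

\emph{Lower bound.} Let $E_{ij}=(j-i)\bmod M$. For $1\le g\le M-1$, column $j$ with $r_j=M-g$ covers exactly the rows $j+1,\ldots,j+g$ modulo $M$. Given a set $S$ of at least two columns, take for each $j\in S$ the value $g$ equal to the cyclic distance from $j$ to the next element of $S$. The covered arcs partition the rows, and increasing any $r_j$ uncovers a row. So each of the $2^M-M-1$ sets $S$ supports a corner.\done

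\section{Proof of Lemma 1}\label{app:region}

\emph{Sufficiency.} Given $x$, let $n_W\ge\lfloor nx_W\rfloor$ sensors use $W$, and let $Q_W$ be the empirical distribution of their symbols. The fusion center chooses a row $i$ that attains the maximum in $\psi_E(d(Q))$. Then $d_j(Q)\ge V_E(x)E_{ij}$ whenever $E_{ij}>0$.

Under $\calH_j$, a given $Q$ has probability at most $\exp(-\sum_Wn_W\KL(Q_W\|W_j))$, and there are polynomially many possible $Q$ \cite[Ch.~11]{CT}. So the exponent of $p_{ij}^{(n)}$ is at least $V_E(x)E_{ij}$. Passing sufficiently slowly through allocations that approach the supremum gives \eqref{eq:ach}.

\emph{Necessity.} Fix $\epsilon>0$ and take $n$ so large that $p_{ij}^{(n)}\le e^{-n(E_{ij}-\epsilon)}$ for all $i\ne j$. By Markov's inequality and the union bound, some configuration of the system has all its error probabilities at most $M^2p_{ij}^{(n)}$.

For each $W'\in\sfP_D$, the set $\{W\in\sfP_D:W\ge e^{-\epsilon}W'\}$ is a neighborhood of $W'$ in $\sfP_D$. By compactness, finitely many of these sets cover $\sfP_D$. Replace each channel of the configuration by the center $W'$ of a set that contains it, treating equal channels alike. The number of distinct channels does not increase, and the new error probabilities satisfy
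\begin{equation}\label{eq:up}
p'_{ij}\le M^2e^{-n(E_{ij}-2\epsilon)}.
\end{equation}
Let $x$ be the empirical distribution of the new channels.

Take any $Q$, and draw the $n$ symbols independently from the corresponding distributions $Q_W$. If $d_j(Q)<\infty$, the log-likelihood ratio of this law against the law under $\calH_j$ has mean $nd_j(Q)$ and variance $O(n)$. The variance bound is uniform in $Q$ and $x$, because the positive entries of the finitely many centers are bounded away from zero. By Chebyshev's inequality, for large $n$ there is an event of probability at least $1/2$ on which each of these ratios is at most $n(d_j(Q)+\epsilon)$.

Some decision $i$ occurs together with this event with probability at least $1/(2M)$. A change of measure gives
\[
p'_{ij}\ge\frac1{2M}\,e^{-n(d_j(Q)+\epsilon)}\qquad\text{for all } j\ne i.
\]
Together with \eqref{eq:up}, this yields $d_j(Q)\ge E_{ij}-4\epsilon$ for all $j$ when $n$ is large. Hence $V_E(x)\ge1-4\epsilon/E_{\min}$, where $E_{\min}$ is the smallest positive entry of $E$. If the systems use $\kappa$ groups, then $x$ has size at most $\kappa$. Let $\epsilon\to0$.\done

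\section{Proof of Theorem 2}\label{app:exact}

\subsection{Reduction to a polyhedral problem}

Let $Y\subset[0,\infty)^M$ be a finite set such that each coordinate vanishes at some point of $Y$. For a partition $\pi$ of $Y$ into at most $D$ cells, take the entrywise minimum of each cell. Let $U_\pi$ be the convex hull of these minima plus $[0,\infty)^M$. For a distribution $x$ on such partitions, put
\[
U_x=\sum_\pi x_\pi U_\pi\quad\text{(Minkowski sum)},\qquad T_E(x)=\min_{z\in U_x}\psi_E(z).
\]

\stmt{Lemma 3}{Let $0<\beta_0<\beta\le\beta_1$. Suppose that $T_E(x^\ast)>\beta_1$ for some $x^\ast$, and that $T_E(x)\le\beta_0$ whenever $x$ is supported on at most $\kappa$ partitions. Let $\Gamma=Y$ and $f_j(y)\propto e^{-Ly_j}$. For large $L$, the target $L\beta_1E$ is achievable, and $L\beta E$ is not achievable with $\kappa$ groups.}

\pf The normalizing sum of each $f_j$ lies in $[1,|Y|]$. Let $W$ be the channel of a deterministic rule whose cells have minima $b^u$. Then $|\log W_j(u)+Lb^u_j|\le\log|Y|$. So every $q$ supported on the nonempty cells satisfies
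\[
\Big|\KL(q\|W_j)-L\sum_uq(u)b^u_j\Big|\le\log(D|Y|),
\]
and any other $q$ gives infinite divergence for every $j$. Since $\psi_E$ is monotone, homogeneous and Lipschitz, $V_E(x)=LT_E(x)+O(1)$ uniformly over allocations of deterministic rules.

Given a randomized rule with channel $W$, let $W'$ be the channel of the rule that sends a most likely symbol for each $y$. Then $W\ge W'/D$, so $\KL(q\|W_j)\le\KL(q\|W'_j)+\log D$. Hence every allocation of size at most $\kappa$ has $V_E\le L\beta_0+O(1)$. Now apply Lemma~1, using $V_{cE}=V_E/c$.\done

\subsection{Construction}

The case $M=2$, in which $\nu(E)=1$, is trivial. Let $M\ge3$. Every pair of columns supports a corner, so $\nu\defeq\nu(E)\ge3$.

\emph{Step 1: placing the corners in convex position.} We use an exponential rescaling of the kind that goes back to Scarf; see \cite[Sec.~4]{BPS}. Let $t=2M$ and $B=t^M/\epsilon$. In each column, replace the $k$th smallest distinct off-diagonal value by $B+t^k$, and call the new matrix $E$ again. It has the original order pattern, and its off-diagonal entries are within a factor $1+\epsilon$ of each other.

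Let $r^1,\ldots,r^\nu$ be its corners, with supports $S_1,\ldots,S_\nu$. Obtain $z^c$ from $r^c$ by replacing $\infty$ with $B+t^M$. Let $\lambda^c_j$ be proportional to $1/(r^c_j-B)$ on $S_c$ and zero elsewhere, normalized so that $\ip{\lambda^c}{z^c}=1$.

If $c'\ne c$, then $r^{c'}\not\le r^c$. So $z^{c'}_j-B\ge t(z^c_j-B)$ for some $j\in S_c$. Therefore
\[
\sum_{j\in S_c}\frac{z^{c'}_j-z^c_j}{z^c_j-B}\ge t-M>0,
\]
which means that $\ip{\lambda^c}{z^{c'}}>1$. Define the polyhedron
\[
K=\{z\ge0:\ \ip{\lambda^c}z\ge1\ \text{ for } c=1,\ldots,\nu\}.
\]
The point $z^c$ lies on the $c$th hyperplane and satisfies every other defining inequality strictly. Consequently,
\begin{equation}\label{eq:local}
\text{all points of the $c$th hyperplane that are close enough to $z^c$ belong to $K$.}
\end{equation}

\emph{Step 2: choosing the outcomes.} Call a point of $K$ \emph{minimal} if no other point of $K$ lies below it. Every point of $K$ lies above a minimal one. The vertices of $K$ are minimal, and $K$ is their convex hull plus $[0,\infty)^M$. Each coordinate vanishes at some vertex, because $|S_c|\ge2$ for all $c$. If $y$ and $y'$ are distinct minimal points, then $y\wedge y'\notin K$, so $\ip{\lambda^c}{y\wedge y'}<1$ for some $c$.

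For each $c$, choose distinct $j,k\in S_c$. Put $a^c=e_j/\lambda^c_j$ and $b^c=e_k/\lambda^c_k$, where $e_j$ is the $j$th unit vector. For small $\tau_c$, the point
\[
\tilde z^c=z^c+\tau_c(a^c-b^c)
\]
lies on the $c$th hyperplane and satisfies the other inequalities strictly. A minimal point $m^c\le\tilde z^c$ agrees with $\tilde z^c$ on $S_c$. So different values of $\tau_c$ give different minimal points. In particular, there are infinitely many minimal points. We can choose the $\tau_c$ as small as we wish, with the $m^c$ distinct from each other and from the vertices.

Let $D+1$ be at least $2\nu$ plus the number of vertices of $K$. Choose a set $Y_0$ of $D+1-\nu$ minimal points that contains all vertices and all $m^c$. There is an $h>0$ such that any two distinct $y,y'\in Y_0$ satisfy $\ip{\lambda^c}{y\wedge y'}\le1-2h$ for some $c$. Form $Y$ from $Y_0$ by replacing each $m^c$ with the two \emph{twins}
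\[
y^c=(1-\eta)m^c+\eta\tilde z^c\qquad\text{and}\qquad y^c+\Delta(a^c-b^c).
\]
We first fix a small $\eta>0$ and then take $\Delta>0$ sufficiently small. The point $y^c$ lies on the $c$th hyperplane and satisfies the other inequalities strictly. Hence:
\begin{enumerate}
\item $Y\subset K$, $|Y|=D+1$, and $Y$ contains the vertices of $K$.
\item The entrywise minimum of the $c$th twins is $y^c-\Delta b^c$. Its inner product with $\lambda^c$ is $1-\Delta$, and it satisfies the other inequalities of $K$.
\item Any two distinct $y,y'\in Y$ that are not twins of each other satisfy $\ip{\lambda^c}{y\wedge y'}\le1-h$ for some $c$.
\end{enumerate}

\emph{Step 3: using $\nu$ partitions.} Let $\pi_c$ merge the $c$th twins and nothing else, and let $x^\ast$ be uniform on $\pi_1,\ldots,\pi_\nu$. By 1) and 2), every $z\in U_{x^\ast}$ satisfies
\[
\max_{j\in S_c}z_j/r^c_j\ \ge\ \ip{\lambda^c}z\ \ge\ 1-\Delta/\nu\qquad\text{for all } c.
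\]
Property~2 gives $T_E(x^\ast)\ge1-\Delta/\nu$.

\emph{Step 4: using fewer partitions.} Let $x$ be supported on at most $\nu-1$ partitions. One of them, $\pi$, has weight at least $1/(\nu-1)$. By 1), $U_{\pi'}\supseteq K$ for every partition $\pi'$. Hence
\[
U_x\supseteq wq+(1-w)K\qquad\text{for all } q\in U_\pi\text{ and } 0<w\le\frac1{\nu-1}.
\]
Suppose that $q\in U_\pi$ and $\ip{\lambda^c}q=1-g$. The point
\begin{equation}\label{eq:zprime}
z'=z^c+\frac w{1-w}\big((1-g)z^c-q\big)
\end{equation}
lies on the $c$th hyperplane, and $wq+(1-w)z'=(1-wg)z^c$. If $z'\in K$, then this point belongs to $U_x$, and Property~2 gives $T_E(x)\le1-wg$.

Since $|Y|=D+1$, some cell of $\pi$ contains two points $y$ and $y'$, and $y\wedge y'\in U_\pi$. There are two cases.

\emph{Case 1:} They are the $c$th twins. Take $q=\tilde z^c-\Delta b^c$, which dominates $y\wedge y'$ and so belongs to $U_\pi$. Then $g=\Delta$. Take $w=1/(\nu-1)\le1/2$. By \eqref{eq:zprime}, $z'-z^c=O(|\tau_c|+\Delta)$, so $z'\in K$ by \eqref{eq:local}. Thus $T_E(x)\le1-\Delta/(\nu-1)$.

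\emph{Case 2:} They are not twins. Take $q=y\wedge y'$ and $c$ as in 3), so that $h\le g\le1$. The set $Y$ stays bounded as $\Delta\to0$. Hence a sufficiently small $w=w_0$, independent of $\Delta$, ensures $z'\in K$. Thus $T_E(x)\le1-w_0h$, which is at most $1-\Delta/(\nu-1)$ for small $\Delta$.

Apply Lemma~3 with $\kappa=\nu-1$, $\beta_0=1-\Delta/(\nu-1)$, and $\beta=\beta_1$ strictly between $\beta_0$ and $1-\Delta/\nu$. This proves the first assertion. The second follows from Property~4 and Theorem~1.\done

\section{Proof of Theorem 3}\label{app:bit}

Put $m=\lfloor(M-4)/3\rfloor\ge2$ and $\alpha=\log2$. We first build an instance that has some zero probabilities and some zero target entries. They are removed in Step~5.

For pmfs $P,P'$ with the same support, the Chernoff information is \cite[Ch.~11]{CT}
\[
\Ch(P,P')=\min_q\max\{\KL(q\|P),\KL(q\|P')\}=\max_{0\le s\le1}\Big(-\log\sum_uP(u)^sP'(u)^{1-s}\Big).
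\]
For each $s$, the quantity in parentheses equals $\min_q[s\KL(q\|P)+(1-s)\KL(q\|P')]$. The first expression shows that $\Ch$ is jointly convex.

\emph{Step 1: the instance.} Let $\Gamma$ consist of the set $\Omega=\{\omega_\ell^+,\omega_\ell^-:0\le\ell\le m\}$ and $D-2$ extra points. For $\sigma\in\{+,-\}^m$, let $\gamma_\sigma$ be the quantizer that sends $\omega_0^+,\omega_1^{\sigma_1},\ldots,\omega_m^{\sigma_m}$ to $1$, sends the rest of $\Omega$ to $0$, and gives each extra point its own symbol. For a small $\eta>0$, the hypotheses are as follows.
\begin{itemize}
\item The \emph{null} $\hn$ is the point mass at $\omega_0^-$.
\item For $1\le\ell\le m$, the \emph{signal} $\hs_\ell^\pm$ has mass $1/2$ at each of $\omega_0^-$ and $\omega_\ell^\pm$.
\item The \emph{reference} $\hg$ is uniform on $\Gamma$.
\item For $0\le\ell\le m$, the \emph{probe} $\hp_\ell$ is obtained from $\hg$ by moving mass $\eta$ from $\omega_\ell^-$ to $\omega_\ell^+$.
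\end{itemize}
For the channel $W$ of $\gamma_\sigma$, the pair $(W_\hg,W_{\hp_\ell})$ is the same for all $\sigma$ and $\ell$, up to exchanging the symbols $0$ and $1$. Let $a>0$ be its Chernoff information. For small $\eta$, we have $a\le\alpha/2$.

If $D>2$, add a probe $\hp_\ast$ whose pmf is positive, is constant on $\Omega$, takes $D-1$ distinct values, and satisfies $\Ch(f_\hg,f_{\hp_\ast})=a$. For small $\eta$, such a pmf is obtained by scaling a fixed perturbation of $f_\hg$. We have used at most $3m+4\le M$ hypotheses. Any remaining ones are copies of $\hp_0$ and also count as probes.

The nonzero entries of the target $E$ are as follows, where $\vartheta=\alpha(1/2-2^{-m})$.
\begin{itemize}
\item Row $\hn$ and each probe row have $\alpha/2$ in all signal columns and $a$ in column $\hg$.
\item Row $\hg$ has $\alpha/2$ in all signal columns and $a$ in all probe columns.
\item Rows $\hs_\ell^\pm$ have $1$ in column $\hn$, $a$ in column $\hg$, and $\vartheta$ in both columns $\hs_{\ell+1}^+$ and $\hs_{\ell+1}^-$. Here $m+1$ is read as $1$.
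\end{itemize}
Under $\gamma_\sigma$, the signal $\hs_\ell^{\sigma_\ell}$ produces a fair bit. The opposite signal and the null always produce $0$. Let $\mathbf 1_0$ denote the point mass at the symbol $0$.

\emph{Step 2: the uniform allocation $x^\ast$ on the $\gamma_\sigma$ has $V_E(x^\ast)\ge1$.} Take any $Q=(Q_\sigma)$. Fix a probe $\hp$. For every $\gamma_\sigma$ we have $\Ch(W_\hg,W_\hp)=a$, with the same maximizing $s$. For $\hp_\ast$, this holds because $\gamma_\sigma$ preserves the likelihood ratio. Therefore
\begin{equation}\label{eq:probe}
\max\{d_\hg(Q),d_\hp(Q)\}\ge a\qquad\text{for every probe }\hp.
\end{equation}
Suppose first that $d_j(Q)=\infty$ for all signals $j$. By \eqref{eq:probe}, $d(Q)$ dominates row $\hn$ or row $\hg$.

Otherwise, the set $A=\{\sigma:Q_\sigma\ne\mathbf 1_0\}$ omits at least half of all $\sigma$. Since $W_\hg(0)\le1/2$, it follows that $d_\hg(Q)\ge\alpha/2\ge a$. There are three possibilities.
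\begin{itemize}
\item If $A$ is empty, then $d_j(Q)=\alpha/2$ for every signal, and row $\hn$ is dominated.
\item If $|A|=1$, then $d_\hn(Q)=\infty$ and $d_j(Q)\ge\vartheta$ for every signal. So the signal rows are dominated.
\item If $|A|\ge2$, two members of $A$ differ in some position $\ell$. Then $d_j(Q)=\infty$ for $j=\hn,\hs_\ell^+,\hs_\ell^-$, and some signal row is dominated.
\end{itemize}
This proves the claim. Let $Q^k$ be the family of message distributions under hypothesis $k$. The same computations show that
\begin{equation}\label{eq:cons}
d(Q^k)\ \text{dominates row } k\qquad\text{for every }k.
\end{equation}

\emph{Step 3: an allocation $x$ with $V_E(x)\ge1$ uses only the $\gamma_\sigma$, up to relabeling of symbols.} For each probe $\hp$, the vector that equals $a$ at $\hg$ and $\hp$ and is infinite elsewhere is a cover. Choose each $Q_W$ to attain $\Ch(W_\hg,W_\hp)$. Property~2 gives
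\begin{equation}\label{eq:force}
\sum_Wx_W\Ch(W_\hg,W_\hp)\ge a\qquad\text{for every probe }\hp.
\end{equation}

Suppose that $D>2$. H\"older's inequality gives $\Ch(W_\hg,W_{\hp_\ast})\le a$ for every $W$. By \eqref{eq:force}, equality holds throughout the support of $x$. The maximizing $s$ lies in $(0,1)$, so equality forces $f_{\hp_\ast}/f_\hg$ to be constant on $\{y:\delta_u(y)>0\}$ for each $u$. Thus each extra point uses symbols of its own, and $\Omega$ uses at most two further symbols. For $D=2$, this conclusion is automatic.

For such a rule, let $\xi\in[0,1]^\Omega$ list the probabilities of sending the first of these symbols. The sum
\[
F(\xi)=\sum_{\ell=0}^m\Ch(W_\hg,W_{\hp_\ell})
\]
depends only on $\xi$, and it is convex. Consider a vertex of the cube that has $k$ ones and separates $b$ of the pairs $\{\omega_\ell^+,\omega_\ell^-\}$. If $k\in\{0,2m+2\}$, then $F(\xi)=0$. Otherwise, the expansion
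\[
\Ch(P,P+\eta\phi)=\frac{\eta^2}8\sum_u\frac{\phi(u)^2}{P(u)}+o(\eta^2)
\]
gives
\[
F(\xi)=\frac{|\Gamma|(m+1)\eta^2}4\cdot\frac b{k(2m+2-k)}+o(\eta^2).
\]
Since $b\le\min\{k,2m+2-k\}$, the last fraction is at most $1/(m+1)$, with equality exactly when $b=m+1$. So for small $\eta$, the maximum of $F$ over the vertices is $(m+1)a$, and it is attained exactly at the vertices that separate every pair.

No two of these vertices are adjacent. If a point that is not a vertex maximized the convex function $F$, then all vertices of the smallest face containing it would do so, and two of those are adjacent. Hence $F$ has no other maximizers. Summing \eqref{eq:force} over $\hp_0,\ldots,\hp_m$ shows that every rule in the support of $x$ is a maximizer. It is therefore some $\gamma_\sigma$, up to relabeling.

\emph{Step 4: every $\gamma_\sigma$ is needed.} Undo the relabelings, and let $x_\sigma$ be the total weight of $\gamma_\sigma$. Fix $\ell$ and a sign $\tau$. The vector that equals $1$ at $\hn$ and $\alpha/2$ at $\hs_\ell^\tau$, and is infinite elsewhere, is a cover. Take $Q_\sigma=\mathbf 1_0$ for all $\sigma$. Then $d_\hn(Q)=0$, so Property~2 gives $\sum_{\sigma:\sigma_\ell=\tau}x_\sigma\ge1/2$. This holds for both signs, so each of these sums equals $1/2$.

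Now fix $\sigma$. The vector that equals $\vartheta$ at $\hs_1^{\sigma_1},\ldots,\hs_m^{\sigma_m}$ and is infinite elsewhere is also a cover. Let $Q_\sigma$ be a fair bit, and let $Q_{\sigma'}=\mathbf 1_0$ for all $\sigma'\ne\sigma$. Each of these $m$ signals has $d_j(Q)=\alpha(1/2-x_\sigma)$. Property~2 gives $\alpha(1/2-x_\sigma)\ge\vartheta$, that is, $x_\sigma\le2^{-m}$. Hence $x$ has size at least $2^m$.

\emph{Step 5: making the instance regular.} Fix $\kappa$, and regard $V_E$ as a function of $\kappa$ weights, $\kappa$ local rules and the pmfs. By convexity of $\KL$, it does not matter whether repeated channels are listed separately. We claim that $V_E$ is continuous wherever $f_j(\omega_0^-)>0$ for all $j$, as is the case here.

It is lower semicontinuous, because it is the minimum over a compact set of a jointly lower semicontinuous function. For upper semicontinuity at a given point, fix a minimizing $Q$ there. For each rule of weight zero, take $Q_W$ to be the point mass at a symbol that $\omega_0^-$ produces with positive probability. With this $Q$ held fixed, every finite $d_j(Q)$ is continuous at the given point. Since $\psi_E$ is monotone and continuous on $[0,\infty]^M$, the claim follows.

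By compactness and Step~4, the maximum of $V_E$ over allocations of size less than $2^m$ is below $1$, and it depends continuously on the pmfs. Fix $\theta$ strictly between this maximum and $1$. Perturb the pmfs slightly, so that they become strictly positive and the families $Q^k$ become distinct. In the perturbed model:
\begin{itemize}
\item the maximum of $V_E$ over allocations of size less than $2^m$ is below $\theta$;
\item $V_E(x^\ast)>\theta$;
\item $d_j(Q^k)>\theta E_{kj}$ for all $j\ne k$, by \eqref{eq:cons}, lower semicontinuity and distinctness.
\end{itemize}
For a small $\zeta>0$, put $E'_{ij}=\max\{\theta E_{ij},\zeta\}$ for $i\ne j$. Since $E'\ge\theta E$, Lemma~1 shows that $E'$ is not achievable with fewer than $2^m$ groups.

It remains to check that $V_{E'}(x^\ast)\ge1$. Take any $Q$. If $d_k(Q)\ge\zeta$ for all $k$, then $d(Q)$ dominates a row of $\theta E$ and hence the same row of $E'$. If $d_k(Q)<\zeta$ for some $k$, then $Q$ is close to $Q^k$ by Pinsker's inequality. For small $\zeta$, continuity and the third item show that $d(Q)$ dominates row $k$ of $E'$. Thus $E'$ is achievable, and the instance is regular.\done

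\section{Proof of the Lower Bound in Theorem 4}\label{app:gap}

Let $b=\lfloor D/2\rfloor$. Split the hypotheses into $b$ blocks of sizes $s_1,\ldots,s_b\ge\lfloor M/b\rfloor$. Since $M/D\ge2$,
\[
s_\ell-1\ge2M/D-2\ge M/D.
\]
Let $t>1$. Within a block of size $s$, label the members $0,\ldots,s-1$ and put
\[
E_{i,0}=t^i\quad(1\le i\le s-1),\qquad E_{i,s-1}=t^{s-1-i}\quad(0\le i\le s-2).
\]
Call these two columns of each block \emph{special}. All other off-diagonal entries of $E$ equal $1$. Let $Y$ be the set of rows of $E$. We apply Lemma~3 to this set.

\emph{Using many partitions.} Suppose that a corner $r$ has an entry $r_j=1$. Then column $j$ covers every row except row $j$, and Property~3 gives $|S(r)|=2$. Any other corner is supported on the $2b$ special columns. In both cases $|S(r)|\le D$.

Assign each row to a column of $S(r)$ that covers it. This defines a partition $\pi_r$ of $Y$ into at most $D$ cells, and $\sum_{j\in S(r)}z_j/r_j\ge1$ for all $z\in U_{\pi_r}$. By Property~2, the uniform mixture $x^\ast$ of the $\pi_r$ satisfies
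\[
T_E(x^\ast)\ge\frac1{D\,\nu(E)}>\frac1{D\,4^M}.
\]

\emph{Using few partitions.} A \emph{cut} is a choice of $k_\ell\in\{1,\ldots,s_\ell-1\}$ for each block $\ell$. It defines a cover $r$ that has the entries $t^{k_\ell}$ and $t^{s_\ell-k_\ell}$ in the first and last columns of block $\ell$, and is infinite elsewhere. A partition \emph{respects} the cut if no cell meets two blocks and no cell contains rows $i<k_\ell\le i'$ of a block $\ell$.

Suppose that a cell violates one of these two conditions. Then its entrywise minimum $z$ satisfies $z_j\le r_j/t$ in every special column $j$. Indeed, a row has entry $1$ in the special columns of all other blocks. In the second case we also have $E_{i,0}\le t^{k_\ell-1}$ and $E_{i',s_\ell-1}\le t^{s_\ell-k_\ell-1}$. So if no partition in the support of $x$ respects a given cut, Property~2 gives $T_E(x)\le1/t$.

A partition that respects some cut has $c_\ell\ge2$ cells in block $\ell$, with $\sum_\ell c_\ell\le D\le2b+1$. It respects at most $\prod_\ell(c_\ell-1)$ cuts. This number is at most $2$, and it equals $1$ when $D$ is even. There are $\prod_\ell(s_\ell-1)\ge(M/D)^b$ cuts. Hence $T_E(x)\le1/t$ whenever $x$ is supported on fewer than $\frac12(M/D)^b$ partitions.

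Finally, put $\beta_1=1/(D4^M)$ and $\beta=\theta\beta_1$, choose $t>1/\beta$, and put $\beta_0=1/t$. Lemma~3 gives a regular instance with target $L\beta_1E$ for which $\theta L\beta_1E$ is not achievable with fewer than $\frac12(M/D)^b$ groups.\done

\end{document}
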